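# High-Accuracy Path Counting and Markov Chain Inversion on the PRAM in Õ(mn) Work and Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

All-pairs shortest paths, a minimum over paths, was recently solved on the PRAM in $\tilde O(mn)$ work and polylogarithmic time. We obtain the same bounds for *sums* over paths. Our algorithms are randomized and return every output with relative error $\epsilon$, at a cost polylogarithmic in $1/\epsilon$.

Given a nonnegative $n\times n$ matrix $A$ with $m\ge n$ nonzeros and spectral radius below 1, we compute all entries of $(I-A)^{-1}$ in $\tilde O(mn)$ work and $\tilde O(1)$ time. The hidden factors are polylogarithmic in a given bound on the diagonal of the inverse. For an absorbing Markov chain given by its transition and absorption rates, we remove that dependence as well. As a consequence, we count shortest paths between all pairs and compute the betweenness centrality of all vertices within the same bounds, in directed graphs with polynomially bounded positive integer weights.

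## 1 Introduction

Manoharan and Ramachandran [MR25] studied which problems in the sequential $\tilde O(mn)$ class [AR18] have PRAM algorithms with the same work. They treated distance sensitivity oracles (DSOs), replacement paths, second simple shortest paths and minimum weight cycles. They asked whether parallel time below $n^{1/3}$ is possible, even for all-pairs shortest paths (APSP). Lifshitz [Lif26] has since solved APSP in $\tilde O(mn)$ work and polylogarithmic time.

Each of these problems takes a minimum over paths. The class also has problems that take a sum, such as counting shortest paths and betweenness centrality. Their standard $\tilde O(mn)$ algorithm [Bra01] moves through a shortest-path DAG one level at a time, and there can be $\Omega(n)$ levels. Knowing the distances does not remove this dependence.

We consider the general problem of summing the weights of all walks between each pair of vertices, that is, computing $(I-A)^{-1}$ for a sparse nonnegative $A$. It contains APSP with integer weights, path counting, personalized PageRank and absorption probabilities. The entries can differ by exponential factors, so we require small *relative* error in each. We give a work-efficient algorithm with polylogarithmic parallel time.

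The APSP algorithm of [Lif26] searches shortest-path trees and discards a subtree when a better route reaches its root. Three things stand in the way of doing this for sums.

1. A losing route still contributes to a sum. We therefore use the search only to get estimates within a quasi-polynomial factor. Rescaling by these estimates lets a normwise linear solver recover relative accuracy.
2. Intermediate estimates are reliable only on an unknown set of vertices. We find a superset of it on which the rescaled system is well conditioned.
3. There is no shortest-path tree to search, and the walks that dominate a sum may contain many cycles. We build a substitute forest by a simultaneous binary search over midpoints of walks.

### 1.1 Preliminaries

We use the CREW PRAM and measure work and parallel time. An arithmetic operation has unit cost. The proofs are written for exact arithmetic, and Appendix A.4 explains why polylogarithmically long mantissas suffice. All algorithms succeed with high probability (w.h.p.), meaning probability $1-n^{-c}$ for any chosen constant $c$.

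We assume $m\ge n$ and $0<\epsilon\le 1/2$. The notation $\tilde O$ hides factors polynomial in $\log(n/\epsilon)$, and in $\log\kappa$ or $\log W$ where those parameters occur. A number $N\ge1$ is *moderate* if $\log N=\tilde O(1)$. Inequalities between matrices or vectors are entrywise. Outside the appendix, $\|\cdot\|$ is the $\ell_\infty$ norm or the norm it induces.

**Definition 1 (Walk sums).** Let $A\ge0$ be indexed by $V=[n]$ and have spectral radius below 1. Its nonzeros are the edges of a directed graph, and the weight of a walk is the product of its edge weights. The matrix $Z=(I-A)^{-1}=\sum_k A^k$ lists the total weight of the walks between each pair. We write $\kappa$ for a given upper bound on $\max_v Z(v,v)$. For a DAG, $\kappa=1$.

Let $\nu=\max(100,\lceil n\kappa\rceil)$. For $U\subseteq V$ and $0\le t\le1$, let $A_U$ be the submatrix on $U$ and let $Y=(I-tA_U)^{-1}$, padded with zeros. The walks from $u$ to $w$ that visit $v$ contribute $Y(u,v)Y(v,w)/Y(v,v)$ to $Y(u,w)$. Hence

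$$Y(u,v)Y(v,w)\le\kappa\,Y(u,w),\qquad Y^2\le\nu Y.\tag{1}$$

Since $Y^2=\sum_k(k+1)(tA_U)^k$, a walk drawn in proportion to its contribution has expected length at most $\nu$. Markov's inequality and $t^k\ge1-k(1-t)$ give

$$\sum_{k\le2\nu}(tA_U)^k\ge\tfrac12Y,\qquad\text{and}\qquad Y\ge\tfrac12(I-A_U)^{-1}\ \text{ if }\ 1-t\le\tfrac1{2\nu}.\tag{2}$$

### 1.2 Roadmap

Section 2 states the results. Section 3 describes the framework, and Section 4 implements it. Section 5 removes the dependence on $\kappa$ for Markov chains. Section 6 treats path counting and betweenness centrality. The appendix gives the normwise solver.

### 1.3 Prior Work

Karczmarz and Sankowski [KS21] solved APSP in $\tilde O(mn+(n/d)^3)$ work and $\tilde O(d)$ time. Lifshitz [Lif26] achieved $O(mn\log^3n)$ work and $O(\log^3n)$ time, deterministically and for real weights. We take from [Lif26] the plan of doubling the path length by pruned tree searches, which has a precursor in [BN19]. Our bound on the number of tests in a search follows the analysis of least-element lists [Coh97].

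For sums, repeated squaring takes $\tilde O(n^3)$ work and $\tilde O(1)$ time. Fast matrix multiplication uses fewer arithmetic operations, but needs long numbers to give relative accuracy [GY25]. Subtraction-free elimination [GTH85, OC93] is entrywise accurate and takes cubic work.

The closest work on entrywise inversion is by Ghadiri and Yang [GY25], whose bounds are sequential and count bit operations. For row diagonally dominant M-matrices they obtain $\tilde O(n^3)$ with floating-point entries. With polynomially bounded integer entries they obtain $\tilde O(n^{\omega+1/2})$, or $mn^{3/2+o(1)}$ times a polylogarithm of the condition number. They reach $\tilde O(mn)$ for symmetric matrices with such integer entries.

Normwise solvers with nearly linear work are known for directed Laplacians [CKP+17, CKK+18, PS22] and M-matrices [AJSS19]. For symmetric Laplacians they also run in polylogarithmic time [PS14, SZ23]; see [LST26] for parallel M-matrix scaling. We know of no published parallel statement for the nonsymmetric case, so the appendix proves one, largely with the techniques of these papers.

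## 2 Summary of Results

| Problem | Assumption | Work | Time |
|---|---|---|---|
| All walk sums (Theorem 1) | bound $\kappa$ is given | $\tilde O(mn)$ | $\tilde O(1)$ |
| Inverse for an absorbing chain (Theorem 2) | rates are given | $\tilde O(mn)$ | $\tilde O(1)$ |
| Shortest path counts, betweenness (Theorem 3) | integer weights in $[1,W]$ | $\tilde O(mn)$ | $\tilde O(1)$ |

*Table 1. All outputs have relative error $\epsilon$, w.h.p.*

Our main algorithm allows entries of any magnitude. It also leaves behind an oracle for further right-hand sides.

**Theorem 1.** *Let $A\ge0$ have $m$ nonzeros and spectral radius below 1, and let $\kappa$ be given. In $\tilde O(mn)$ work and $\tilde O(1)$ time we can compute every entry of $Z=(I-A)^{-1}$ with relative error $\epsilon$. We also obtain an oracle of size $\tilde O(n^2)$ that, for any $b\ge0$, computes every entry of $Zb$ with relative error $\epsilon$ in $\tilde O(m)$ work and $\tilde O(1)$ time.*

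For a Markov chain, $\kappa$ can be exponential in $n$ even on an unweighted graph. The next theorem has no such parameter.

**Theorem 2.** *Let $M$ be a nonsingular matrix with $m$ nonzeros, nonpositive off-diagonal entries and nonnegative row sums, given by its off-diagonal entries and its row sums. Then Theorem 1 holds with $M^{-1}$ in place of $Z$, and the hidden factors depend only on $\log(n/\epsilon)$.*

Let $d(x,y)$ be the distance from $x$ to $y$, and let $\sigma(x,y)$ be the number of shortest paths. The *betweenness centrality* of $v$ is the sum, over pairs $x,y\ne v$, of the fraction of shortest $x$–$y$ paths that visit $v$.

**Theorem 3.** *Let $G$ be a simple directed graph with integer weights in $[1,W]$. In $\tilde O(mn)$ work and $\tilde O(1)$ time we can compute all distances and, with relative error $\epsilon$:*

*A. all counts $\sigma(x,y)$, and the number of shortest cycles through each vertex;*

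*B. the betweenness centrality of every vertex;*

*C. an oracle of size $O(n^2)$ that returns, in $O(1)$ work, the fraction of shortest $x$–$y$ paths destroyed by the failure of a given edge.*

When $m=\tilde O(n)$, the work for the all-pairs outputs matches their size up to the hidden factors.

## 3 Framework for Walk Sums

We may assume $\log(\nu/\epsilon)\le n$, since otherwise repeated squaring meets the bounds of Theorem 1. Thus there are only $n^{O(1)}$ randomized steps, and we condition on their success.

### 3.1 Scaled solves

The following lemma is proved in the appendix.

**Lemma 4.** *Let $B\ge0$ have at most $m$ nonzeros and spectral radius below 1. Suppose $\|(I-B)^{-1}\|\le N$ and $\|b\|\le N$ for a given moderate $N$. Then we can compute $(I-B)^{-1}b$ with additive error $1/N$ in $\tilde O(m)$ work and $\tilde O(1)$ time.*

We apply it after rescaling $A$ by a vector $f$ of estimates. The next lemma discards enough badly estimated vertices to make this possible.

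**Lemma 5.** *Given $f\ge0$ and a moderate $N$, call $u$ good if $0<(Zf)(u)\le Nf(u)$. In $\tilde O(m)$ work and $\tilde O(1)$ time we can find a set $U\subseteq\operatorname{supp}f$ containing all good vertices, such that $B=\operatorname{diag}(f)^{-1}A_U\operatorname{diag}(f)$ satisfies $\|(I-B)^{-1}\|\le60\nu N$.*

*Proof.* Start with the vertices satisfying $f(u)>0$ and $(Af)(u)\le Nf(u)$. This keeps the good vertices and gives $\|B\|\le N$.

For $s>0$ put $R_s=s((1+s)I-B)^{-1}$. Every power $R_s^j$ is a convex combination of powers of $B$, so $R_s^j\le(I-B)^{-1}$. Hence $(R_s^j\mathbf 1)(u)\le N$ for good $u$, whatever the current $U$. Deleting vertices can only decrease the entries of $R_s^j$.

We maintain $\|R_s\|\le6N$. This holds for $s=2N$, where $\|R_s\|\le2$. Let $J=\lceil\log_{3/2}2N\rceil$. While $s>1/(2\nu)$, do the following.

1. Compute $R_s^j\mathbf 1$ for $1\le j\le J$ with additive error $1/2$. Lemma 4 applies, and the precision needed is moderate because $(6N)^J$ is.
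2. Delete each vertex at which some computed value exceeds $N+1/2$. No good vertex is deleted.
3. Halve $s$.

After step 2 we have $\|R_s^j\|\le2N$ for $j\le J$. Hence $\|R_s^j\|\le2N(3/2)^j$ for all $j$. Since $R_{s/2}^{-1}=2R_s^{-1}-I$,

$$R_{s/2}=\sum_{j\ge1}2^{-j}R_s^j,\tag{3}$$

and so $\|R_{s/2}\|\le6N$.

At the end $1/(4\nu)<s\le1/(2\nu)$. By (2), $(I-B)^{-1}\le2(1+1/s)R_s$, which gives the bound. ∎

Given such a pair $(U,f)$, let $N'$ be moderate, $0\le t\le1$ and $|b|\le N'f$. Lemma 4 then computes $(I-tA_U)^{-1}b$ with error at most $f/N'$. We call this a *scaled solve*. Raising the precision lets us compose $\tilde O(1)$ scaled solves and multiplications by $A_U$. Subtracting the error bound and rounding negative values to zero gives a *lower estimate*.

### 3.2 Stages

Let $r=\lceil\log_2n\rceil$. Define $\ell_0=2\nu$ and $\ell_{j+1}=\lfloor1.2\lceil\ell_j/2\rceil\rfloor$, stopping at $\ell_D=1$. Then $D=O(\log\nu)$. Put

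$$\Lambda=\nu^{4D+3},\qquad\Gamma=(\nu\Lambda^{r+1})^{r+1},\qquad i^*=\lceil\log_22\nu\rceil .$$

Stage $i$, for $0\le i\le i^*$, uses

$$t_i=\frac1{1+2^{-i}},\qquad\delta_i=\frac{(\nu^4\Gamma)^{i-i^*}}{2\nu\Gamma}.$$

The numbers $\Lambda$, $\Gamma$ and $1/\delta_0$ are moderate.

Within a stage we write $t=t_i$, $\delta=\delta_i$ and $Y=(I-tA)^{-1}$. Thus $Y$ discounts each walk according to its length. Let $\rho(u,y)=Y(u,y)/Z(u,y)$, or $0$ if $Z(u,y)=0$. The pair $(u,y)$ is *short* if $\rho(u,y)\ge\delta$. Every pair $(y,y)$ is short, since $\rho(y,y)\ge1/\kappa$.

**Definition 2.** A table $F$ is *valid* for a stage if $0\le F\le Z$, and $F(u,y)\ge\frac{\delta_0}2Z(u,y)$ for every short pair.

> **Algorithm 1: Walk sums**
>
> *Preprocessing*
> 1. $F\leftarrow\sum_{k\le k_0}A^k$, where $k_0=\lceil\log_2(2/\delta_0)\rceil$.
> 2. For $i=0,\dots,i^*$ in order, run lines 3–6.
> 3. For each $y$, compute $U_y$, $x_y$ and $\beta_y$ (Lemma 6).
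> 4. Compute the midpoint tables (Lemma 7).
> 5. For each $y$, build a search forest (Lemma 8).
> 6. If $i<i^*$, set $F(\cdot,y)\leftarrow\mathrm{Search}(\beta_y)/\nu$ for each $y$ (Lemma 9).
>
> *Query, given $b\ge0$*
>
> 7. $f\leftarrow\mathrm{Search}(b)$, using the last stage.
> 8. Compute $Zb$ by a scaled solve with $f$.

**Lemma 6.** *Let $F$ be valid. For each $y$, in $\tilde O(m)$ work and $\tilde O(1)$ time, we obtain vectors $x_y,\beta_y\ge0$ and a set $U_y$. The set contains every $u$ with $(u,y)$ short and supports scaled solves with $f=F(\cdot,y)$. For all $u\in V$:*

*(a) walks not contained in $U_y$ contribute at most $\delta Z(u,y)$ to $Y(u,y)$;*

*(b) $Y(u,y)-2\delta Z(u,y)\le x_y(u)\le Y(u,y)$;*

*(c) $A^k(u,y)-2t^{-k}\delta Z(u,y)\le\beta_y(u)\le Z(u,y)$ for every $k\ge0$.*

*Proof.* By (1), $Zf\le\nu Z(\cdot,y)$. So Lemma 5 with $N=2\nu/\delta_0$ keeps every $u$ with $(u,y)$ short.

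For (a), split a walk at its first vertex $v\notin U_y$. Let $h(v)$ be the total undiscounted weight of the possible prefixes. The contribution is at most

$$\sum_vh(v)Y(v,y)\le\delta\sum_vh(v)Z(v,y)\le\delta Z(u,y).$$

Let $x_y$ and $\beta_y$ be lower estimates of $(I-tA_{U_y})^{-1}e_y$ and $(I-A_{U_y})^{-1}e_y$, with error at most $\delta f$. These are scaled solves because $f(y)\ge\delta_0/2$. Now (b) follows from (a). So does (c), since the walks of length $k$ that leave $U_y$ weigh at most $t^{-k}\delta Z(u,y)$. ∎

## 4 Work-Efficient PRAM Walk Sums

Fix a stage and a valid table $F$. Write $Y_\ell=\sum_{k\le\ell}(tA)^k$.

### 4.1 Midpoints

We first find, for each pair, a vertex that splits its walks into two shorter parts. The loss $\nu^3$ below does not depend on $\delta$. This is what keeps the choice of parameters from being circular.

**Lemma 7.** *In $\tilde O(mn)$ work and $\tilde O(1)$ time we can compute a vertex $c=\operatorname{mid}_j(u,y)$, for all $u,y$ and $0\le j<D$, with the following property. If $Y_{\ell_j}(u,y)\ge\nu^4\delta Z(u,y)>0$, then*

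$$Y_{\ell_{j+1}}(u,c)\,Y_{\ell_{j+1}}(c,y)\ge Y_{\ell_j}(u,y)/\nu^3.$$

*Proof.* Fix $j$ and let $h=\lceil\ell_j/2\rceil$.

*A filter for length.* We choose $\phi_k\in[0,1]$ with $\phi_k\ge1-\delta$ for $k\le h$ and $\phi_k\le\delta$ for $k>1.2h$. Let $J=\Theta(\log(1/\delta))$ be a large enough integer. If $h\le J$, let $\phi_k$ be the indicator of $k\le h$. Otherwise let $q=J/(1.1h)$ and $\phi_k=\Pr[\mathrm{Bin}(k,q)<J]$, which works by Chernoff bounds. In the second case,

$$\sum_k\phi_kX^k=\sum_{a<J}(qX)^a(I-(1-q)X)^{-a-1}.$$

Let $\Phi=\sum_k\phi_k(tA)^k$, and let $\Phi^y$ be the same series for $A_{U_y}$. In both cases, $\tilde O(1)$ scaled solves and multiplications apply $\Phi^y$ to a vector.

Compute a lower estimate $T(\cdot,y)$ of $\Phi^ye_y$ with error at most $\delta F(\cdot,y)$. By Lemma 6(a),

$$\Phi-2\delta Z\le T\le\Phi\le Y_{\ell_{j+1}}+\delta Z,\qquad 0\le T\le Z.\tag{4}$$

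*Candidates.* Fix $y$. Sample a set of vertices at each rate $2^{-a}$ with $0\le a\le\log_2(20n^2)$, and repeat this $O(\log^2n)$ times. For each sample and each bit position of the vertex names, split the sample by that bit. Apply $\Phi^y$ to $T(\cdot,y)$ restricted to each of the two parts, with error at most $\delta F(\cdot,y)$. Each $u$ decodes a candidate by choosing, at every position, the bit with the larger value at $u$. This is the usual decoding of a heavy item [CM05].

Let $\operatorname{mid}_j(u,y)$ be the candidate $c$ that maximizes $T(u,c)T(c,y)$. If there is no candidate, choose it arbitrarily.

*Correctness.* Put $\gamma=Y_{\ell_j}(u,y)$ and $\zeta=Z(u,y)$, and assume $\delta\zeta\le\gamma/\nu^4$ and $\zeta>0$. Let $\alpha_c=\Phi^y(u,c)T(c,y)$ and $\alpha=\sum_c\alpha_c$. Since $2h\ge\ell_j$, Lemma 6(a) and (1) give

$$\alpha\ge(\Phi^y)^2(u,y)-\nu\delta\zeta\ge(1-\delta)^2(\gamma-\delta\zeta)-\nu\delta\zeta\ge\gamma/2.$$

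Let $H=\sum_{k\le n}1/k$. For some $k$, the $k$-th largest value $\alpha^*$ satisfies $\alpha^*\ge\alpha/(kH)\ge\gamma/(2\nu^2)$. Consider the sampling rate $p\in(1/(20kH),1/(10kH)]$.

For each of the $k$ largest items, consider the event that it is sampled and the rest of the sample weighs at most $\alpha^*/3$. By Markov's inequality, this has probability at least $0.7p$. The $k$ events are disjoint, so one of them occurs with probability $\Omega(1/\log n)$. That item is then decoded, because the errors are at most $\delta\zeta\le\gamma/\nu^4$.

Thus w.h.p. some candidate $c$ has $\alpha_c\ge\gamma/(2\nu^2)$. By (4) and (1), it has $T(u,c)T(c,y)\ge\alpha_c-2\nu\delta\zeta$. The chosen midpoint $c'$ does at least as well. A second use of (4) gives

$$Y_{\ell_{j+1}}(u,c')Y_{\ell_{j+1}}(c',y)\ge\frac\gamma{2\nu^2}-4\nu\delta\zeta\ge\frac\gamma{\nu^3}.\qquad∎$$

### 4.2 Search forests

Let $\deg(v)$ be the in-degree of $v$. A *search forest* has levels $X_0=V,X_1,\dots,X_r\subseteq V$ and partial parent maps $X_l\to X_{l+1}$. A vertex may occur once on each level. A node counts as its own ancestor.

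**Lemma 8.** *For each $y$, in $\tilde O(n)$ work and $\tilde O(1)$ time, we can build a search forest with the following properties.*

*(a) $|X_r|\le2$, and every node $v$ has $\tilde O(1+\deg v)$ children.*

*(b) If $\rho(u,y)\ge\Lambda^{r+1}\delta$, then $x_y(u)\ge Y(u,y)/2$, and the node $u\in X_0$ has an ancestor on every level. Each such ancestor $v$ satisfies*

$$Y(u,v)\,x_y(v)\ge Y(u,y)/\Lambda^{r+1}.$$

*Proof.* We describe how to pass from a level $X$ to the next. Each $u\in X$ holds a pair $(a_u,b_u)$, initially $(u,y)$. For $j=0,\dots,D-1$, do the following.

1. Each $u$ looks up $c_u=\operatorname{mid}_j(a_u,b_u)$.
2. A vertex is *popular* in this step if it equals $c_u$ for at least $4D$ members of $X$.
3. If $c_u$ is popular, set $b_u\leftarrow c_u$. Otherwise set $a_u\leftarrow c_u$.

At the end, if $a_u=b_u$ or $(a_u,b_u)$ is an edge, make $b_u$ the parent of $u$. The next level is the set of parents. Each step takes one parallel sort.

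(a) Every parent is $y$ or was popular in some step. So the next level has at most $1+|X|/4$ vertices, and $|X_r|\le2$. A given vertex is the final $a_u$ for at most $1+4D^2$ members, since fewer than $4D$ members move their $a_u$ there in any step. Therefore a parent $v$ has at most $(1+4D^2)(1+\deg v)$ children.

(b) First suppose $u\in X$ and $\rho(u,y)\ge\Lambda\delta$. We claim that after $j$ steps its pair $(a,b)$ satisfies

$$Y(u,a)\,Y_{\ell_j}(a,b)\,Y(b,y)\ge\nu^{-4j-1}Y(u,y).\tag{5}$$

For $j=0$ this follows from (2). Assume (5) for some $j<D$. By (1), $Z(u,a)Z(a,b)Z(b,y)\le\nu^2Z(u,y)$. Hence

$$Y_{\ell_j}(a,b)/Z(a,b)\ge\nu^{-4j-3}\rho(u,y)\ge\nu^4\delta,$$

and Lemma 7 applies. Splitting at the midpoint loses a factor $\nu^3$. Merging the discarded half into the adjacent factor of (5) loses at most $\nu$, by (1). So (5) holds for $j+1$, whichever half is kept.

For $j=D$ we get $Y_1(a,b)>0$, so $u$ has a parent $b$. By (5) and (1),

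$$Y(u,b)Y(b,y)\ge\nu\,Y(u,y)/\Lambda,\qquad\text{and so}\qquad\rho(b,y)\ge\rho(u,y)/\Lambda.$$

Now let $u\in X_0$ have $\rho(u,y)\ge\Lambda^{r+1}\delta$. By induction and (1), it has an ancestor $v$ on each level $l$, with

$$Y(u,v)Y(v,y)\ge Y(u,y)/\Lambda^l\qquad\text{and}\qquad\rho(v,y)\ge\rho(u,y)/\Lambda^l\ge4\delta.$$

Lemma 6(b) gives $x_y(v)\ge Y(v,y)/2$, which completes the proof. ∎

### 4.3 Pruned search

**Lemma 9.** *Given $\beta\ge0$, put $\psi(u)=\max_cY(u,c)\beta(c)$ and $\zeta(u)=\max_cZ(u,c)\beta(c)$. In $\tilde O(m)$ work and $\tilde O(1)$ time we can compute a vector $g=\mathrm{Search}(\beta)$ with $0\le g\le\psi$, such that $g(u)\ge\psi(u)/\Gamma$ whenever $\psi(u)\ge\Gamma\delta\,\zeta(u)$.*

*Proof.* Start with $g=0$ and run rounds $k=0,\dots,r$. In round $k$, sample each vertex $c$ independently with probability $2^{k-r}$. Each sampled $c$ searches its own forest downward from the top level.

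A node $v$ *passes* if $x_c(v)\beta(c)>g(v)$, where $g$ has its value from the start of the round. The children of a passing node are tested next. At the end of the round, raise each $g(v)$ to the largest value that passed at $v$. Lemma 6(b) gives $g\le\psi$.

*Cost.* Fix a vertex $v$ and a level. Let $C_k$ be the set of all $c$ whose search, if run in round $k$, would reach and pass this node. Since $g$ only increases, $C_{k+1}\subseteq C_k$.

Condition on the earlier rounds and order $C_k$ by decreasing $x_c(v)\beta(c)$. Every member of $C_{k+1}$ precedes the first sampled member of $C_k$. Thus $|C_{k+1}|=O(2^{r-k}\log n)$ w.h.p., and $O(\log n)$ of its members are sampled in round $k+1$. In round 0 only $O(\log n)$ vertices are sampled at all.

By Lemma 8(a), the total number of tests is $\tilde O(\sum_v(1+\deg v))=\tilde O(m)$. Each round has $r+1$ successive levels, so the time is $\tilde O(1)$.

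*Correctness.* Let $L=\nu\Lambda^{r+1}$, and fix $u$ with $\zeta(u)>0$. We prove the following by induction on $k$: if $c$ is sampled in round $k$ and $p=Y(u,c)\beta(c)\ge L^{k+1}\delta\zeta(u)$, then the final $g(u)$ is at least $p/L^{k+1}$.

We have $\rho(u,c)\ge p/\zeta(u)\ge L\delta$, so Lemma 8(b) applies to $u$ in the forest of $c$. If all ancestors of $u$ pass, then $g(u)\ge p/2$.

Otherwise some ancestor $v$ is tested and fails. Then $x_{c'}(v)\beta(c')\ge x_c(v)\beta(c)>0$ for some $c'$ sampled in an earlier round. By (1) and Lemma 8(b),

$$Y(u,c')\beta(c')\ge Y(u,v)\,x_{c'}(v)\beta(c')/\nu\ge Y(u,v)\,x_c(v)\beta(c)/\nu\ge p/L.$$

The induction hypothesis for $c'$ proves the claim. Every vertex is sampled in round $r$, and $L^{r+1}=\Gamma$, so the lemma follows. ∎

### 4.4 Proof of Theorem 1

We show that $F$ is valid at the start of every stage of Algorithm 1.

*Line 1.* Here $t_0=1/2$, so $Y\le F+2^{-k_0}Z\le F+\frac{\delta_0}2Z$. Hence $F$ is valid. Computing it takes $k_0$ sparse multiplications per column.

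*Line 6.* By (1), $\max_cZ(u,c)\beta_y(c)\le\nu Z(u,y)$. So the new table is at most $Z$.

Let $(u,y)$ be short for the next stage. Write $z=Z(u,y)$, $t'=t_{i+1}$ and $\delta'=\delta_{i+1}=\nu^4\Gamma\delta$. Note that $t\ge t'^2$ and $t\ge1/2$. By (2), some $k\le2\nu$ has $t'^kA^k(u,y)\ge\delta'z/(5\nu)$.

Let $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$. Since $t^{k_1}\ge t'^k$, some vertex $c$ has

$$t^{k_1}A^{k_1}(u,c)A^{k_2}(c,y)\ge\delta'z/(5\nu^2).$$

Lemma 6(c) and (1) now give

$$Y(u,c)\beta_y(c)\ge\frac{\delta'z}{5\nu^2}-2t^{k_1-k_2}\delta Z(u,c)Z(c,y)\ge\frac{\nu^2\Gamma\delta z}5-4\nu\delta z\ge\nu\Gamma\delta z.$$

So Lemma 9 applies at $u$ and returns at least $\nu\delta z$. The new entry is at least $\delta z\ge\delta_0z$, and the new table is valid.

*Lines 7–8.* In the last stage $Y\ge Z/2$ by (2), and $\Gamma\delta\le1/2$. Hence Lemma 9 applies at every vertex, and

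$$Zb/(2n\Gamma)\le f\le Zb.$$

Let $U=\operatorname{supp}f$. Every walk that contributes to $Zb$ stays in $U$. Also $Zf\le\nu Zb\le2n\nu\Gamma f$ and $b\le2n\Gamma f$. So $(U,f)$ supports a scaled solve, which computes $Zb$ with error at most $\epsilon f\le\epsilon Zb$.

There are $O(\log\nu)$ stages, each with $\tilde O(mn)$ work and $\tilde O(1)$ time. The oracle consists of $A$ and the forests and vectors $x_y$ of the last stage. The $n$ queries $b=e_y$, run in parallel, give all of $Z$. ∎

## 5 Markov Chains without a Condition Number

We prove Theorem 2. View $M$ as a continuous-time chain that jumps from $u$ to $v$ at rate $a(u,v)=-M(u,v)$ and dies at rate $s(u)=(M\mathbf 1)(u)$. Its *Green function* $M^{-1}(u,v)$ is the expected time spent at $v$ when starting from $u$. We use two facts.

**Few jumps.** Suppose the expected number of jumps, including the final one, is at most $\kappa$ from every start. Then Theorem 1 applies to $A(u,v)=a(u,v)/M(u,u)$, and $M^{-1}(u,v)=Z(u,v)/M(v,v)$.

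**Perturbation.** By the all-minors matrix tree theorem [Cha82], each entry of $M^{-1}$ is a ratio of polynomials in the rates, with nonnegative coefficients and degree at most $n$. So changing the rates by factors $e^{\pm\eta}$ changes each entry by a factor $e^{\pm2n\eta}$ (compare [OC93]).

We make the states non-absorbing in $O(\log n)$ batches. Each time, we contract the sets in which the chain lingers, in the manner of classical aggregation [SA61].

*Proof of Theorem 2.* We construct sets $V=H_0\supseteq H_1\supseteq\cdots$, ending with the empty set. Let $\mathcal G_i$ be the Green function of the chain stopped on $H_i$, padded with zeros. Thus $\mathcal G_0=0$. Given $\mathcal G_i$ within a factor $e^{\pm\eta}$, we compute $\mathcal G_{i+1}$ within a factor $e^{\pm O(n\eta)}$.

*Step 1: the next batch.* For $u\in H_i$, put

$$g_u=e_u^{\top}+a(u,\cdot)\,\mathcal G_i,\qquad q(u,u')=\sum_vg_u(v)a(v,u')\quad(u'\in H_i\setminus\{u\}).$$

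Also put $q(u,\dagger)=\sum_vg_u(v)s(v)$, where $\dagger$ denotes death. Let $q(u)$ be the sum of these rates. It is positive because $M$ is nonsingular.

Run the chain from $u$ until it dies or reaches another state of $H_i$. The outcome is $u'$ with probability $q(u,u')/q(u)$, and the expected time spent at $v$ is $g_u(v)/q(u)$.

Let $h(x,u)$ be the probability that the chain started at $x$ first meets $H_i$ at $u$. For $x\notin H_i$ it equals $\sum_v\mathcal G_i(x,v)a(v,u)$. All these quantities take $O(mn)$ work and use no subtraction.

Each $u\in H_i$ picks the outcome with the largest computed rate, whose true probability is at least $1/(2n)$. Color each state of $H_i$ red with probability $1/2$. Let $R$ be the set of red states whose pick is not red, and let $H_{i+1}=H_i\setminus R$. Each state joins $R$ with probability at least $1/4$, so $O(\log n)$ batches suffice w.h.p.

*Step 2: clusters.* Write $\mathcal G=\mathcal G_{i+1}$. The chain is now *absorbed* if it dies or reaches $H_{i+1}$. Let $\theta(x,v)$ be the probability of visiting $v$ before absorption, so that $\mathcal G(x,v)=\theta(x,v)\mathcal G(v,v)$.

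Let $\tau$ be the first time the chain is absorbed or visits a second distinct state of $R$. From any start, it is absorbed at time $\tau$ with probability at least $1/(2n)$. The expected time at $v$ before $\tau$ is

$$\hat{\mathcal G}(x,v)=\mathcal G_i(x,v)+\sum_{u\in R}h(x,u)g_u(v)/q(u).$$

One such entry costs $O(n)$ work, and we will need $O(n)$ of them. By the strong Markov property, with $X_\tau$ the state at time $\tau$,

$$\hat{\mathcal G}(x,v)=\mathcal G(v,v)\big[\theta(x,v)-\mathbb E_x\theta(X_\tau,v)\big].\tag{6}$$

For $x=v$ the bracket lies in $[1/(2n),1]$.

Let $T=n^2/\eta$. Call an edge $(u,v)$ between non-absorbing states *heavy* if the computed value of $\hat{\mathcal G}(u,u)a(u,v)$ is at least $2T$. Then $\mathcal G(u,u)a(u,v)$ is at least $T$ for heavy edges and at most $8nT$ for the others.

This product is the expected number of traversals of the edge when starting from $u$. It equals $p/(1-p\,\theta(v,u))$, where $p\le\theta(u,v)$ is the probability of at least one traversal. So a heavy edge has $\theta(u,v),\theta(v,u)\ge1-1/T$.

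The *clusters* are the connected components of the heavy edges, ignoring directions. Since $\theta(x,v)\ge\theta(x,u)\theta(u,v)$, any $u,v$ in one cluster satisfy $\theta(x,v)=e^{\pm O(n/T)}\theta(x,u)$ for all $x$.

Fix a state $c$ in each cluster $C$. For $v\in C$, let $\mu(v)$ be the computed value of $\hat{\mathcal G}(c,v)$, normalized to sum to 1 over $C$. With $x=c$, the brackets in (6) for $v$ and for $c$ differ by $O(n/T)$. Their ratio is therefore $e^{\pm O(\eta)}$. It follows that, for every $x$,

$$\mathcal G(x,v)=e^{\pm O(\eta)}\,\mu(v)\,\mathcal G(x,C),\qquad\text{where }\ \mathcal G(x,C)=\sum_{u\in C}\mathcal G(x,u).\tag{7}$$

*Step 3: contraction.* Form a chain on the clusters. Its rate from $C$ to $C'\ne C$ is $\sum_{u\in C,v\in C'}\mu(u)a(u,v)$, and its absorption rate at $C$ is the $\mu$-average of the absorption rates in $C$. Let $\bar{\mathcal G}$ be its Green function, and let $C_x$ be the cluster of $x$.

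Fix a non-absorbing $x$, and sum the equations

$$\mathcal G(x,v)M(v,v)=[v=x]+\sum_{u\ne v}\mathcal G(x,u)a(u,v)$$

over each cluster. They show that $(\mathcal G(x,C))_C$ is exactly row $C_x$ of the Green function of another contracted chain. That chain uses the weights $\mathcal G(x,u)/\mathcal G(x,C)$ in place of $\mu(u)$, keeping $\mu$ where $\mathcal G(x,C)=0$. By (7) and the perturbation fact,

$$\mathcal G(x,v)=e^{\pm O(n\eta)}\,\bar{\mathcal G}(C_x,C_v)\,\mu(v).\tag{8}$$

Edges between clusters are not heavy. So by (8) and $\mathcal G(x,u)\le\mathcal G(u,u)$, the contracted chain makes $O(mnT)$ jumps in expectation. Theorem 1 computes $\bar{\mathcal G}$ with relative error $\eta$, and (8) gives $\mathcal G$.

Starting with $\eta=\epsilon\,n^{-\Theta(\log n)}$ makes the final error at most $\epsilon$ and keeps $T$ moderate. By (8), the oracle for the last contracted chain also answers queries $M^{-1}b$. ∎

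In particular, within these bounds we obtain the stationary distribution $\pi$ of any irreducible chain with entrywise relative error. Stop the chain at one state $c$ and use $\pi(v)/\pi(c)=\sum_xa(c,x)\mathcal G(x,v)$ for $v\neq c$.

## 6 PRAM Algorithms for Other Graph Problems

We encode lengths as exponents, as in the reduction from APSP in [GY25].

*Proof of Theorem 3.* Let $T=8n+\lceil\log_2(1/\epsilon)\rceil$ and $\xi=2^{2n+1-T}$. Put $A(u,v)=2^{-Tw(u,v)}$ for each edge.

Fix $x$, and call an edge $(u,v)$ *tight* if $d(x,u)+w(u,v)=d(x,v)<\infty$. The tight edges form a DAG, which has at most $2^n$ paths, counting single vertices. So at most $2^{n(k+1)}$ walks from $x$ have exactly $k$ non-tight edges. Each of these is longer than a shortest path by at least $k$. Summing over $k\ge1$ gives, for reachable $y$,

$$\sigma(x,y)\le2^{Td(x,y)}Z(x,y)\le\sigma(x,y)+\xi,\qquad1\le\sigma(x,y)\le2^n.\tag{9}$$

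In particular we may take $\kappa=2$. Run Theorem 1 with accuracy $\epsilon/20$, and let $\tilde Z$ be its output.

A. By (9), $d(x,y)$ is the integer nearest to $-T^{-1}\log_2\tilde Z(x,y)$. Multiplying $\tilde Z(x,y)$ by $2^{Td(x,y)}$ gives the count. The number of shortest cycles through $v$ is the sum of $\sigma(u,v)$ over the edges $(v,u)$ that minimize $w(v,u)+d(u,v)$.

B. For each $x$, let $b_x(y)=1/\tilde Z(x,y)$ if $y$ is reachable from $x$, and $0$ otherwise. Query the oracle with $Ab_x$, for all $x$ in parallel. Since $ZA=Z-I$, this gives for each $v$ an approximation of

$$\sum_{x\ne v}\ \sum_{y:\,Z(x,y)>0}\frac{Z(x,v)\,(Z-I)(v,y)}{Z(x,y)}.$$

Suppose $y\ne v$ and $d(x,v)+d(v,y)=d(x,y)$. By (9), the term is then within a factor $1\pm3\xi$ of $\sigma(x,v)\sigma(v,y)/\sigma(x,y)$, the fraction of shortest paths through $v$. Every other term is at most $2\xi$, and $2n^2\xi\le\epsilon2^{-n}/10$.

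A nonzero centrality is at least $2^{-n}$. We output the estimate if it exceeds $2^{-n-1}$, and $0$ otherwise.

C. Store the distances and counts. For a failed edge $(u,v)$, return $\sigma(x,u)\sigma(v,y)/\sigma(x,y)$ if $d(x,u)+w(u,v)+d(v,y)=d(x,y)<\infty$, and $0$ otherwise. ∎

## 7 Conclusion and Open Problems

With randomization and high relative accuracy, sums over walks can be computed in the same work and parallel time as APSP, up to polylogarithmic factors. We have not tried to reduce those factors, and they are large. Three questions remain.

- Can exact counts, or counts modulo a prime, be computed in the same bounds? Our method depends on nonnegativity.
- Theorem 3C estimates the paths that a failure destroys. Is there an oracle of size $\tilde O(n^2)$ that estimates the *surviving* walk sum with relative error, in $\tilde O(1)$ work per query? It would generalize a DSO.
- Can the algorithms be made deterministic?

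## Appendix A: A Parallel Normwise Solver

We prove Lemma 4. The scaling follows [AJSS19], and the sparsifier follows [CKP+17]. The elimination draws on [CKK+18, PS22, SZ23]. We may assume $N\ge n$, and we pad smaller instances to $n$ vertices when calling randomized subroutines. We use two published results.

- **Expander decomposition [CMPS24, Theorem 1.1].** Given an undirected graph with $m$ edges and $\phi\in(0,1)$, one can w.h.p. partition its vertices into sets that induce conductance at least $\phi$, cutting $\tilde O(\phi m)$ edges. This takes $\tilde O(m/\phi^2)$ work and $\tilde O(1/\phi^4)$ time.
- **Matrix Bernstein [Tro12].** Let $X_k$ be independent mean-zero matrices of dimension $O(n)$ and spectral norm at most $b$. Suppose $\sum\mathbb EX_kX_k^\top$ and $\sum\mathbb EX_k^\top X_k$ have norm at most $v$. Then $\|\sum X_k\|_2=O(\sqrt{v\log n}+b\log n)$ w.h.p.

### A.1 Reduction to Eulerian graphs

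Let $M_s=(1+s)I-B$ and $R_s=sM_s^{-1}$. As in Lemma 5, $R_s^j\le(I-B)^{-1}$. So the series (3) can be cut after $O(\log N)$ terms for any inverse-polynomial accuracy in $N$.

A *scaling* for $s$ is a pair of vectors $p,q$ with entries in $[N^{-O(1)},N^{O(1)}]$ such that $M_sp\ge\frac12\mathbf 1$ and $M_s^\top q\ge\frac12\mathbf 1$. For $s=2N^2$, the all-ones vectors work. Given a scaling, the matrix $S=\operatorname{diag}(q)M_s\operatorname{diag}(p)$ has nonpositive off-diagonal entries, and row and column sums at least $N^{-O(1)}$.

Suppose we can solve systems in such matrices to error $N^{-O(1)}$. Then (3) approximates $M_{s/2}^{-1}\mathbf 1$ and $M_{s/2}^{-\top}\mathbf 1$ well enough to give a scaling for $s/2$. After $O(\log N)$ halvings, $s\le N^{-5}$. Then $\|M_s^{-1}-M_0^{-1}\|_\infty\le sN^2\le N^{-3}$, which suffices.

It remains to solve in $S$. Round its entries to multiples of a power of two $\gamma=\Theta(N^{-c})$, for a large constant $c$. Add a ground vertex $\dagger$. Give edge $(u,v)$ weight $-S(u,v)$, edge $(u,\dagger)$ the sum of row $u$, and edge $(\dagger,v)$ the sum of column $v$. This graph is Eulerian. With $x_\dagger=y_\dagger=0$,

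$$x^\top Sy=\sum_{(u,v)}w(u,v)\,x_u(y_u-y_v),\qquad\|x\|_S^2:=x^\top Sx=\tfrac12\sum_{(u,v)}w(u,v)(x_u-x_v)^2.$$

The first formula associates a matrix with any weighted graph. Call $E$ *$\eta$-small for $S$* if $|x^\top Ey|\le\eta\|x\|_S\|y\|_S$ for all $x,y$. Below, $1/\eta=\tilde O(1)$.

Every Eulerian graph we construct has total weight $N^{O(1)}$ and satisfies $\|x\|_S^2\ge N^{-O(1)}\|x\|_2^2$. Hence a graph whose total weight is a sufficiently small inverse power of $N$ is $\eta$-small. We call such a graph *negligible*.

To *patch* out-degree and in-degree deficits with equal totals, we match them greedily by merging their prefix sums. This adds at most one edge per deficit.

### A.2 Sparsification and elimination

**Lemma 10.** *In nearly linear work and $\tilde O(1)$ time, we can replace $S$ by an Eulerian $S'$ with $\tilde O(n)$ edges such that $S'-S$ is $\eta$-small for $S$.*

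*Proof.* Write the weights in binary. For each bit, form the bipartite graph from tails to heads. Repeated expander decomposition, with $1/\phi=\tilde O(1)$, partitions its edges into expanders, with each vertex in $O(\log n)$ pieces.

Consider a piece with biadjacency matrix $X$, degrees $d_u$, and degree matrices $D_1,D_2$ for its two sides. Let $\eta_0=\Theta(\eta\phi^2)$ be a power of two, and let $K=\Theta(\eta_0^{-2}\log n)$. Keep each edge $(u,v)$ with probability $\min(1,K/d_u+K/d_v)$, rounded up to a power of two, and divide its weight by that probability.

By Bernstein's inequality, w.h.p. all degrees are preserved within $1\pm\eta_0$, and $D_1^{-1/2}XD_2^{-1/2}$ changes by at most $\eta_0$ in norm. Multiply the weights by $1-\eta_0$ and patch the deficits, each of which is at most $2\eta_0d_u$. The result $X'$ has $O(K)$ edges per vertex on average. It has the same row and column sums as $X$, and

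$$\|D_1^{-1/2}(X'-X)D_2^{-1/2}\|_2\le4\eta_0.$$

Adding constants to $x$ and $y$ does not change $x^\top(X'-X)y$. By Cheeger's inequality, a suitable shift makes $x^\top D_1x$ at most $2\phi^{-2}\sum(x_u-x_v)^2$, summed over the edges of the piece. The same holds for $y$ and $D_2$. Summing over pieces and bits with Cauchy–Schwarz proves the claim. ∎

**Lemma 11.** *In nearly linear work and $\tilde O(1)$ time, we can find a set $Q$ containing at least $1/16$ of the non-ground vertices, each sending at most half of its out-weight into $Q$. We can also find an Eulerian $S'$ on the remaining vertices such that $S'-S^c$ is $O(\eta)$-small for $S^c$, where $S^c$ is the Schur complement that eliminates $Q$.*

*Proof.* Delete self-loops. Sample each non-ground vertex with probability $1/4$, and keep those sending at most half of their weight into the sample. Each vertex is kept with probability at least $1/8$, so $O(\log n)$ trials produce $Q$. Let $C$ be the remaining vertices, including $\dagger$.

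The graph of $S^c$ is obtained by sending the weight of every edge out of $C$ along the random walk until it returns to $C$. We simulate this for $\ell=O(\log N)$ steps, starting with one *packet* on each edge out of $C$.

In each step, at each $v\in Q$, arrange the arriving packets around a circle whose length is their total weight. Give the out-edges arcs proportional to their weights, rounded down to the grid. Rotate the arcs by an independent uniform grid offset. Cut the packets at the arc ends and forward the pieces. Pieces outside all arcs stop.

Each step adds $O(1)$ packets per edge. The load of an edge in each step is deterministic. By induction and the Eulerian property, its cumulative load never exceeds its weight.

Each unit of flow follows an edge with at most the true transition probability. So the expected completed flow between two vertices of $C$ is at most their weight in $S^c$. The total shortfall is the unfinished flow. This is negligible, because the grid is fine and the flow inside $Q$ at least halves in each step.

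Let $P$ be the matrix of the graph joining each packet's origin to its final position. Let $P_0$ be the deterministic matrix of the cumulative edge loads. A packet of unit weight with path $v_0,\dots,v_k$ contributes

$$\sum_{a<k}(x_{v_0}-x_{v_a})(y_{v_a}-y_{v_{a+1}})$$

to $x^\top(P-P_0)y$. By Cauchy–Schwarz and the load bound, $P-P_0$ is $2\ell$-small for $S$. By Bernstein's inequality, the average of $\Theta(\ell^2\eta^{-2}\log n)$ independent copies, rounded up to a power of two, differs from $\mathbb EP$ by an $\eta$-small matrix.

Keep the completed packets of this average and patch the degrees on $C$ to their original values. This negligible change gives an Eulerian $S'$ with $S'-S^c$ being $O(\eta)$-small for $S$.

The difference is supported on $C$. Any vector $x_C$ has an extension $x$ with $(Sx)_Q=0$, and this extension satisfies $\|x\|_S=\|x_C\|_{S^c}$. So the difference is also $O(\eta)$-small for $S^c$. ∎

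### A.3 The elimination chain

Alternate Lemmas 11 and 10. This gives nested sets $V_0\supset V_1\supset\dots\supset V_h=\emptyset$, with $h=O(\log n)$, and matrices $S_0=S$ and $S_{j+1}=S_j^c+E_{j+1}$. Choose the accuracy so that $E_j$ is $\eta$-small for $S_j$, with $\eta\le1/(16h)$.

Total weight never increases. The extension used in Lemma 11 shows that the lower bound on $\|x\|_{S_j}^2$ loses only a constant factor over the whole chain. The grid gains $O(\log\log N)$ bits per level. So the assumptions of A.1 continue to hold.

Pad all matrices with zeros, and put $E=\sum_jE_j$ and $\tilde S=S+E$. Block elimination applies $\tilde S^{-1}$ using, on each level, one recursive call and two solves in the eliminated block of $S_j$. By the choice of $Q$, the Neumann series for that block converges with ratio $1/2$. Thus we can apply $\tilde S^{-1}$ to any moderate precision in $\tilde O(m)$ work and $\tilde O(1)$ time.

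We show that $\tilde S$ is a good preconditioner. Let $U_j=(S_j+S_j^\top)/2$, so that $E_j=U_j^{1/2}\Delta_jU_j^{1/2}$ with $\|\Delta_j\|_2\le\eta$. Define

$$g_i=\max\Big(1,\ \max_{j,k\ge i}\|U_j^{1/2}S_i^{-1}U_k^{1/2}\|_2\Big).$$

There are three cases.

- If $j=k=i$, the norm is at most 1, because $U_i^{-1/2}S_iU_i^{-1/2}$ is the identity plus a skew-symmetric matrix.
- If $j,k>i$, the relevant block of $S_i^{-1}$ is $(S_{i+1}-E_{i+1})^{-1}$. Its Neumann series and the first case bound the norm by $g_{i+1}+2\eta g_{i+1}^2$.
- If $k=i<j$, use $S_i^{-1}U_iS_i^{-\top}=(S_i^{-1}+S_i^{-\top})/2$. The squared norm is then at most the norm for $(j,j)$. The case $j=i<k$ is symmetric.

Hence $g_i\le g_{i+1}+2\eta g_{i+1}^2$, and induction gives $g_0\le1+8\eta h\le2$.

Expanding $(S^{-1}E)^k$ into at most $h^k$ products now gives

$$\|(S^{-1}E)^k\|_2\le N^{O(1)}(2\eta h)^k\le N^{O(1)}8^{-k}.$$

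Since $I-\tilde S^{-1}S=(I+S^{-1}E)^{-1}S^{-1}E$, its $k$-th power has norm at most $N^{O(1)}7^{-k}$. Therefore $O(\log N)$ iterations of $x\leftarrow x+\tilde S^{-1}(b-Sx)$ solve the system. This proves Lemma 4. ∎

### A.4 Precision

The matrices $S_j$ are built exactly, on a grid with $\tilde O(1)$ bits. Solving with them is a linear computation of depth $\tilde O(1)$ with coefficients of at most moderate size. It amplifies a rounding error by at most a moderate factor, so $\tilde O(1)$ fractional bits suffice. The subtractions that form lower estimates are also done in these scaled coordinates.

All other arithmetic adds, multiplies, divides or compares nonnegative numbers, in depth $\tilde O(1)$. Such a computation amplifies relative errors by at most a moderate factor and lengthens exponents by $\tilde O(1)$ bits. By (1), a relative change $\eta\le1/(2\nu)$ in the entries of $A$ changes $Z$ by a relative $O(\nu\eta)$. The threshold tests tolerate errors of this kind, provided lower estimates are rounded down.

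Thus $\tilde O(1)$-bit mantissas suffice, with exponents $\tilde O(1)$ bits longer than those of the input.
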